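\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\mcn{\mathcal{N}}
\def\mcj{\mathcal{J}}
\def\mcl{\mathcal{L}}

\title{Networked General Lotto Games with Monotone Objectives: The Lotto Formula Is Exact in Each Tail but Fails in General}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system with redundant or layered defenses survives some combinations of successful attacks and not others. We study a multi-resource General Lotto game in which both players can route resources to each of $n$ attack types through effectiveness matrices, and an arbitrary nonconstant monotone rule selects the winner. Under the weakest-link rule, the value follows the single-battlefield Lotto formula: the weaker player's winning probability $p$ is proportional to the common scale of its budgets. We determine how far this extends. For every monotone rule, proportionality is exact in the range $p\le 1/(2\ln n+4)$. For all $n$ and $p$, the weaker player's rent, which measures the departure from proportionality, is below $e^{4-1/p}$. We then construct monotone rules that violate the formula. They show that the order $1/\log n$ is optimal, and that the largest possible rent is $e^{-(1+o(1))/p}$ as $p\to0$. For simple majority with one uniformly effective resource per player and large odd $n$, we prove exact proportionality at all budget ratios bounded away from one. The proportionality constants, one for each player, are not computed in closed form.
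\end{abstract}

\section{Introduction}

Security planners must divide several kinds of defensive assets among several kinds of threats, against an adversary who faces a similar decision. General Lotto games describe this interaction with budgets that hold in expectation, and they are widely used because their values can often be written down \cite{survey}. Shojaeighadikolaei and Paarporn \cite{source} recently added a network of capabilities, in which one defensive resource can be routed to many attack types. Their bounds on the value have the form $L(\alpha)$, where $L$ is the value of the game on a single battlefield. The entire network enters through the scalar $\alpha$.

Their analysis concerns the weakest-link objective, under which any one breach is fatal. Many systems are built to avoid this. A replicated service fails only when enough replicas are lost, and a layered defense fails only when every layer along some route is breached. For such objectives, explicit equilibria are rarely available. It is then unclear whether the formula $L(\alpha)$ reflects the weakest-link rule or Lotto competition in general.

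In this paper, we answer this question for arbitrary monotone objectives. We also give the attacker its own effectiveness matrix, an extension proposed in \cite{source}. The formula turns out to be false in general. However, each of its two branches is exact, with its own constant, once one player's winning probability is of order $1/\log n$ or less. This includes the high-reliability regime in which security systems are meant to operate. With $100$ attack types, for example, the breach probability is exactly proportional to the scale of the attacker's budgets as long as it is below $7.5\%$, whatever the objective and the two networks.

The function $L$ and its connection to all-pay auctions are classical \cite{hart,sahuguet,KR21}. Exact solutions are known for weakest-link and best-shot structures \cite{KR18,aghajan}, including those with specialized resource types \cite{hetero}, and for the symmetric three-object majority auction \cite{szentes}. In auction terms, the Lotto formula says that the weaker player earns no rent. This is standard when bids are scalars \cite{baye,siegel}. It persists in scalar contests with little noise \cite{ewerhart}, and in certain multi-battle Tullock contests that reduce to a scalar effort \cite{kuang}. Our setting offers no evident scalar reduction, since allocations can defeat each other cyclically. We work instead with sums of independent equilibrium allocations. A related use of repeated samples from an equilibrium lottery appears in committee selection \cite{jiang}.

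We make three contributions. First, we prove that for every monotone objective the weaker player's rent is below $e^{4-1/p}$, where $p$ is its winning probability, and is zero when $p\le1/(2\ln n+4)$; see Section~\ref{sec:upper}. Second, we construct objectives under which both players earn positive rents. They match the exponent $1/p$ asymptotically and the threshold up to a constant factor; see Section~\ref{sec:lower}. Third, for simple majority with one uniformly effective resource per player and odd $n$, we show that the exact range covers all budget ratios outside a window that shrinks to a point as $n\to\infty$; see Section~\ref{sec:majority}.

\section{System Model}
\label{sec:model}

\subsection{The Classical Lotto Formula}

Define
\begin{equation}
L(\alpha)=\begin{cases}1-\alpha/2,&\alpha\le1,\\ 1/(2\alpha),&\alpha>1.\end{cases}
\end{equation}
The General Lotto game on one battlefield, with expected budgets $X$ for the defender and $Y$ for the attacker, has value $L(Y/X)$ \cite{hart,sahuguet}. The same function governs the weakest-link game.

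\begin{theorem}[Theorem 3.1, \cite{hetero}]
Suppose the players have expected budgets $X_i,Y_i>0$ dedicated to each attack type $i$, and the defender must match the attacker on every type. Then the value is $L(\sum_i Y_i/X_i)$.
\end{theorem}

\subsection{Networked Architecture with a Monotone Objective}

Let $\mcn=\{1,\dots,n\}$ be the attack types. The defender has $m$ resource types, with budgets $X_j>0$ and effectiveness matrix $W\in\R_+^{m\times n}$. The attacker has $m'$ resource types, with budgets $Y_k>0$ and matrix $W'\in\R_+^{m'\times n}$. We assume throughout that neither matrix has a zero column. Allocations $x\in\R_+^{n\times m}$ and $y\in\R_+^{n\times m'}$ produce the effective levels
\[
z_i(x)=\sum_j w_{j,i}x_{i,j},\qquad z_i'(y)=\sum_k w'_{k,i}y_{i,k}.
\]
A \emph{monotone objective} is a nondecreasing function $f:2^{\mcn}\to\{0,1\}$ with $f(\emptyset)=0$ and $f(\mcn)=1$. The defender's payoff is
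\begin{equation}
\pi(x,y)=f\big(\{i:z_i(x)\ge z_i'(y)\}\big),
\end{equation}
and the attacker's is $1-\pi$. We write $x\succeq y$ when $\pi(x,y)=1$, and $y\succ x$ otherwise. Increasing an allocation never hurts its owner, and multiplying both allocations by the same positive number does not change the winner.

The players choose independent random allocations $\bx,\by$ with
\[
\E\sum_i\bx_{i,j}\le tX_j\ \ \forall j,\qquad \E\sum_i\by_{i,k}\le Y_k\ \ \forall k.
\]
The parameter $t>0$ scales all of the defender's budgets together. Equivalently, $1/t$ scales those of the attacker. We call $(f,W,W',X,Y)$ an \emph{instance}.

\subsection*{Performance metrics and solution concept}

Our object of study is the value $V(t)$. We say that an instance \emph{obeys the Lotto formula} if there is an $\alpha$ with $V(t)=L(\alpha/t)$ for all $t>0$. The next lemma adapts the usual Lagrangian description of Lotto equilibria \cite{sahuguet,KR21}.

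\begin{lemma}[Equilibrium prices]\label{lem:prices}
For every $t>0$ the game has an equilibrium $(\bx,\by)$, and its value is unchanged if ties go to the attacker. The function $V$ is differentiable, and the numbers
\begin{equation}
C=tV'(t),\quad u=V(t)-C,\quad v=1-V(t)-C
\end{equation}
are nonnegative. There are nonnegative prices for the resource types at which each player's budgets are worth $C$ in total. The resulting linear costs $c(x)$ and $d(y)$ satisfy $\E c(\bx)=\E d(\by)=C$ and
\begin{equation}\label{eq:dual}
\Pr(x\succeq\by)\le u+c(x),\quad \Pr(y\succ\bx)\le v+d(y)
\end{equation}
for all $x,y$. Equality holds for almost every realization $x$ of $\bx$ and $y$ of $\by$.
\end{lemma}

\begin{proof}
We use Fan's minimax theorem \cite{fan}. If a real function is concave and upper semicontinuous in a variable ranging over a compact convex set, and convex in a second variable ranging over a convex set, then $\max\inf=\inf\max$.

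Both strategy sets are convex and weakly compact, and $\pi$ is bounded and upper semicontinuous. Hence the value $V(t)$ exists and the defender has an optimal strategy $\bx$. Likewise, when ties go to the attacker, there is a value $\tilde V\le V(t)$ and an optimal attack $\by$.

Given any defense, play it with probability $1-\varepsilon$, play zero otherwise, and add $\varepsilon tX_j/n$ to each entry $x_{i,j}$. This is feasible and strictly raises every effective level. It therefore earns at least $1-\varepsilon$ times the original payoff even when ties go to the attacker. So $\by$ holds the defender to $\tilde V$ under the original rule as well. Thus $\tilde V=V(t)$, and $(\bx,\by)$ is an equilibrium.

The best payoff against $\by$ is a bounded, concave, nondecreasing function of the defender's budget vector. Take as prices a supergradient $\lambda\ge0$ at $tX$, and put $C=\lambda\cdot tX$ and $u=V(t)-C$. This gives the first inequality in \eqref{eq:dual}, and $x=0$ gives $u\ge0$. Averaging over $\bx$ yields $V(t)\le u+\E c(\bx)\le V(t)$, which forces the stated equalities. The same argument applies to the attacker, with a total worth $C'$ and $v=1-V(t)-C'$.

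Using $s\bx$ and $\by$ in the game with parameter $st$ now gives
\begin{equation}\label{eq:sandwich}
1-v-C'/s\le V(st)\le u+Cs,\qquad s>0.
\end{equation}
Both bounds are tight at $s=1$, so their derivatives agree there. Hence $C'=C=tV'(t)$.
\end{proof}

We call $u=u(t)$ and $v=v(t)$ the players' \emph{rents}. They are the net payoffs when resources are bought at the equilibrium prices. The weaker player's winning probability and rent are
\[
p=\min\{V,1-V\},\qquad \rho=\min\{u,v\}=p-C.
\]

By \eqref{eq:sandwich}, $V$ is concave in $t$ and $1-V$ is concave in $1/t$. So $u$ is nondecreasing in $t$ and $v$ is nonincreasing. Letting one player spread its budgets evenly and applying Markov's inequality gives $V=O(t)$ and $1-V=O(1/t)$. Thus $V$ is not constant, and \eqref{eq:sandwich} forces $C>0$. We can therefore define $\alpha_0,\alpha_\infty\in(0,\infty)$ by
\[
\frac1{2\alpha_0}=\lim_{t\to0}\frac{V(t)}t,\qquad
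\frac{\alpha_\infty}2=\lim_{t\to\infty}t(1-V(t)).
\]
Since $(V/t)'=-u/t^2$ and $(t(1-V))'=v$, we have
\begin{equation}\label{eq:branches}
\begin{aligned}
u(t)=0&\iff V(t)=t/(2\alpha_0),\\
v(t)=0&\iff V(t)=1-\alpha_\infty/(2t).
\end{aligned}
\end{equation}
These are the two branches of $L(\alpha/t)$. In particular, the Lotto formula requires $\rho=0$ for all $t$.

\subsection{Relation to Existing Models}

The game of \cite{source} is the case $W'=I$ with $f(A)=1$ only for $A=\mcn$. Its budgets hold with equality, which makes no difference under a monotone objective. The two bounds in \cite{source} in fact coincide for every $n$, by the minimax argument given there for two attack types. That game therefore obeys the Lotto formula. Other choices of $f$ describe $k$-out-of-$n$ systems, attack graphs, and network connectivity.

Concavity and scale invariance alone do not make rents very small. The lottery contest with payoff $x/(x+y)$ has both properties, yet $V(t)=t/(1+t)$ and $\rho=p^2$. Our upper bound relies on the winner being determined by the allocations.

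\section{Main Results}
\label{sec:result}

In this section, we give upper and lower bounds on how large the weaker player's rent can be. We first introduce the deviations used in the upper bound.

\begin{definition}[Reinforcement]
An attack $y$ is \emph{tight} if it satisfies \eqref{eq:dual} with equality. A \emph{reinforcement} of $y$ is an attack $y+\Delta$, where $\Delta\ge0$ is random and independent of $\bx$.
\end{definition}

A reinforcement defeats every defense that $y$ defeats. Applying \eqref{eq:dual} to $y+\Delta$ therefore shows that, for tight $y$,
\begin{equation}\label{eq:reinforce}
\Pr(\bx\succeq y,\ y+\Delta\succ\bx)\le\E d(\Delta).
\end{equation}

\subsection{Upper Bound on the Weaker Player's Rent}
\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $p_n=1/(2\ln n+4)$. For every instance with $n$ attack types and every $t>0$,
\[
\rho<e^{4-1/p},\qquad\text{and}\qquad \rho=0\ \text{ if }p\le p_n.
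\]
Consequently,
\begin{equation}\label{eq:tails}
V(t)=\begin{cases}
t/(2\alpha_0)&\text{whenever }V(t)\le p_n,\\
1-\alpha_\infty/(2t)&\text{whenever }V(t)\ge1-p_n.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
The argument does not use the tie rule, so by symmetry we may assume $V(t)=p\le1/2$ and $\rho=u$. Suppose $u>0$. Let $r=c(\bx)$ be the defender's random expenditure. For $s>0$, define
\[
\Phi_s(y)=\E\big[\mathbf 1\{\bx\succeq y\}(s-r)_+\big],\quad A(s)=\E\Phi_s(\by).
\]
Equality in \eqref{eq:dual} gives
\begin{equation}\label{eq:A}
A(s)=\E\big[(u+r)(s-r)_+\big]\le s(u+C)=ps.
\end{equation}
We derive three further bounds on $A$ and then integrate.

\emph{Step 1: cheap defenses rarely stop a tight attack.} Reinforce a tight $y$ by $\Delta=b\by'$, where $\by'$ is an independent copy of $\by$ and $b=s/(1-u)$. For every $x$, scale invariance and \eqref{eq:dual} give
\[
\Pr(b\by'\succ x)=1-\Pr(x/b\succeq\by')\ge\frac{1-u}{s}\,(s-c(x))_+.
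\]
Hence \eqref{eq:reinforce} yields $\Phi_s(y)\le Cs^2/(1-u)^2$. Since $p\le1/2$, we have $C=p-u\le p(1-u)^2$. Therefore
\begin{equation}\label{eq:step1}
\Phi_s(\by)\le ps^2\ \text{ a.s.},\qquad A(s)\le ps^2.
\end{equation}

\emph{Step 2: few attacks can be stopped cheaply.} Consider the compact set of defenses with cost at most $s$ and entries at most $T$. For each $i$, choose a member that maximizes $z_i$. The sum of these $n$ defenses costs at most $ns$ and stops every attack that some member stops. Apply \eqref{eq:dual} to the sum and let $T\to\infty$. This gives $\Pr(\Phi_s(\by)>0)\le u+ns$. By \eqref{eq:step1},
\begin{equation}\label{eq:step2}
A(s)\le ps^2(u+ns)\le pn(s+u)^3.
\end{equation}

\emph{Step 3: a positive rent forces defenses to overlap.} Let $x,x'$ satisfy \eqref{eq:dual} with equality. Their sum stops every attack that either of them stops, so
\[
\Pr(x\succeq\by\text{ or }x'\succeq\by)\le u+c(x)+c(x').
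\]
The two individual probabilities add up to $2u+c(x)+c(x')$. Thus both defenses stop $\by$ with probability at least $u$. Expanding the square with two independent copies of $\bx$ gives
\[
\E\,\Phi_s(\by)^2\ge u\,\big(\E(s-r)_+\big)^2.
\]
By \eqref{eq:step1}, $\E(s-r)_+\le ps^2/\sqrt u$, and so
\begin{equation}\label{eq:step3}
A(s)\le(s+u)\,\E(s-r)_+\le p\,u^{-1/2}(s+u)^3.
\end{equation}

\emph{Step 4: integration over scales.} Because $u>0$, for every $r\ge0$ we have
\[
\int_0^\infty\frac{2(u+r)(s-r)_+}{(s+u)^3}\,ds=1.
\]
Let $\Lambda=\min\{n,u^{-1/2}\}\ge1$. Take expectations, substitute $w=s+u$, and use \eqref{eq:A}--\eqref{eq:step3}:
\begin{align*}
1&=\int_0^\infty\frac{2A(s)}{(s+u)^3}\,ds\\
&\le2p\int_u^\infty\min\Big\{\Lambda,\frac1w,\frac1{w^2}\Big\}dw<2p\,(2+\ln\Lambda).
\end{align*}
Thus $u>0$ implies both $1/p<4+2\ln n$ and $1/p<4+\ln(1/u)$. These are the two claims, and \eqref{eq:tails} follows from \eqref{eq:branches}.
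\end{proof}

The theorem also describes optimal play. Let $(\bx,\by)$ be an equilibrium at a point where the breach probability is at most $p_n$, and multiply the attacker's budgets by any $q\in(0,1)$. Since $v=0$, the same defense $\bx$ holds the attacker to $qC$ by \eqref{eq:dual}. The attacker guarantees $qC$ by playing $\by$ with probability $q$ and abstaining otherwise. A single defense is therefore optimal against all of these attackers.

Outside the range \eqref{eq:tails}, the error has a bound that does not depend on $n$.

\begin{corollary}
Suppose $p\le1/7$. Let $\hat p=t/(2\alpha_0)$ if the defender is weaker, and $\hat p=\alpha_\infty/(2t)$ otherwise. Then
\[
\big(1-2e^{4-1/p}\big)\,\hat p\le p\le\hat p.
\]
\end{corollary}

\begin{proof}
By symmetry, let the defender be weaker, and regard $t$ as a function of $V$. For $V\le1/7$ we have $u<e^{4-1/V}\le V/2$. Hence
\[
0\le\frac{d}{dV}\ln\frac tV=\frac{u}{V(V-u)}\le\frac{2e^{4-1/V}}{V^2}.
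\]
Integrating over $(0,p]$ gives $0\le\ln(\hat p/p)\le2e^{4-1/p}$.
\end{proof}

At a breach probability of $5\%$, the relative error is below $3\times10^{-7}$ for every objective and every $n$.

\subsection{Lower Bound on the Weaker Player's Rent}
\label{sec:lower}

We next show that the rent need not vanish, even with the resource model of \cite{source}.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\gamma>0$ there are $B>0$ and $p_0\in(0,1/2)$ with the following property. For every $p\in(0,p_0]$, there is an instance with $n\le e^{B/p}$ attack types and a $t>0$ such that
\[
V(t)=p,\qquad v(t)>u(t)\ge e^{-(1+\gamma)/p}.
\]
The instance has $W=(1,\dots,1)$, and one may take either $W'=I$ or $W'=(1,\dots,1)$. In particular, it does not obey the Lotto formula.
\end{theorem}

In the construction, each player has a long list of plans. A defensive plan stops an attack plan if it is run above an intensity that depends on the pair. These thresholds are drawn at random once, and then act like noise. Players may combine plans, and Lemma~\ref{lem:portfolio} chooses the plan costs so that no combination is profitable. Lemmas~\ref{lem:gadget} and~\ref{lem:sim} realize this structure with a monotone objective.

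In this subsection, allocations are vectors in $\R_+^n$ and $|x|=\sum_ix_i$. We fix $\eta\in(0,1/100]$, and constants in $O(\cdot)$ may depend on $\eta$. For $s>0$, define
\[
\sigma(s)=\max\Big\{2-s,\frac{1-\eta}s\Big\},\quad
\varphi(s)=\begin{cases}s,&s\le1,\\2-\sigma(s),&s\ge1,\end{cases}
\]
and put $\varphi(0)=0$. The condition $s'\ge\sigma(s)$ means $s+s'\ge2$ and $ss'\ge1-\eta$, which is symmetric in $s$ and $s'$. Hence $\sigma$ is a decreasing involution with $\sigma(1)=1$. It follows that $\varphi$ is strictly increasing, $\varphi(s)\le s$, and
\begin{equation}\label{eq:phi}
\varphi(s)+\varphi(\sigma(s))=2.
\end{equation}

\begin{lemma}[Plan costs]\label{lem:portfolio}
Let $\theta=(1-\sqrt\eta)/(1+\sqrt\eta)$. For all small $\kappa>0$, there are a number $\nu$ with $\ln(1/\nu)=1/(\theta\kappa)+O(1)$ and a random variable $R\in[5\sqrt\nu,2/5]$ with $\E R=\kappa$ such that
\begin{equation}\label{eq:portD}
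1-\prod_j(1-\nu-c_j)_+\le\nu+\sum_jc_j
\end{equation}
for every finite family $c_j\ge\sqrt\nu$, and
\begin{equation}\label{eq:portA}
\E\prod_l\min\{1,\nu+R\sigma(s_l)\}+\kappa\sum_ls_l\ge\nu+2\kappa
\end{equation}
for every finite family $s_l>0$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:portD} is the probability of a union of independent events. The $j$th event has probability between $\sqrt\nu$ and $\nu+c_j$. Each later event overlaps the first with probability at least $\nu$, so it adds at most $c_j$. This proves \eqref{eq:portD}.

Give $R$ the density $2\theta\kappa/r$ on $[5\sqrt\nu,\eta/4]$. This part contributes $\beta\kappa$ to the mean, where $\beta\le\eta/2$. Add an atom of mass $\frac52(1-\beta)\kappa$ at $2/5$, so that the mean is $\kappa$. By continuity, we can choose $\nu$ to make the total mass one:
\[
2\theta\kappa\ln\frac{\eta}{20\sqrt\nu}+\frac52(1-\beta)\kappa=1.
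\]
This gives the estimate on $\nu$. For small $\kappa$, it follows that $\nu\le\eta\kappa/2$ and $\nu\le\eta R$.

Call $s_l$ \emph{large} if $\sigma(s_l)<5/2$, and label the large terms $s_1,\dots,s_k$. Keeping only the atom, the left side of \eqref{eq:portA} is at least $\kappa Q$, where
\[
Q=(1-\beta)(2/5)^{k-1}\prod_{l\le k}\sigma(s_l)+\sum_{l\le k}s_l.
\]
So \eqref{eq:portA} holds whenever $Q\ge2+\eta$. There are three cases.

\emph{Case $k\ne1$.} Since $s\sigma(s)\ge1-\eta$, the AM--GM inequality gives
\[
Q\ge(1-\eta)(k+1)(2/5)^{\frac{k-1}{k+1}}\ge2.2(1-\eta)\ge2+\eta.
\]
The middle step is checked directly for $k=0,2,3,4$. For $k\ge5$, it follows from $(k+1)\cdot\frac25\ge2.4$.

\emph{Case $k=1$ and $\sigma_1:=\sigma(s_1)>1+2\sqrt\eta$.} Here
\[
\sigma_1+s_1\ge\sigma_1+\frac{1-\eta}{\sigma_1}\ge2+\frac{3\eta}{1+2\sqrt\eta}\ge2+\frac{5\eta}2.
\]
Since $\beta\sigma_1\le5\eta/4$, we again have $Q\ge2+\eta$.

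\emph{Case $k=1$ and $\sigma_1\le1+2\sqrt\eta$.} Now $\nu+R\sigma_1\le(1+\sqrt\eta)^2R<1$. The product in \eqref{eq:portA} is therefore at least
\[
\nu+R\sigma_1-(1+\sqrt\eta)^2\sum_{l\ne1}R\,(1-R\sigma(s_l))_+.
\]
The atom contributes nothing to the sum, so for $l\ne1$,
\[
\E\big[R(1-R\sigma(s_l))_+\big]\le\frac{\theta\kappa}{\sigma(s_l)}\le\frac{\theta\kappa s_l}{1-\eta}=\frac{\kappa s_l}{(1+\sqrt\eta)^2}.
\]
The left side of \eqref{eq:portA} is thus at least $\nu+\kappa(\sigma_1+s_1)\ge\nu+2\kappa$.
\end{proof}

The next lemma supplies weights under which the weight won by a player certifies how much that player spent.

\begin{lemma}[Comparison weights]\label{lem:gadget}
For every integer $D\ge2$ there are $N=D^{O(1)}$ and a probability vector $g_1\ge\dots\ge g_N\ge D^{-O(1)}$ with mean $M=\sum_aag_a\ge D$ for which the following holds. The weights $h(a,b)=g_{\max\{a,b\}}/M$, for $1\le a,b\le N$, sum to $2-1/M$. If $0\le s\le D$ and $\zeta_1,\dots,\zeta_N\ge0$ are random variables with $\sum_ag_a\E\zeta_a\le sM$, then
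\begin{equation}\label{eq:gadget}
\sum_{a,b}h(a,b)\Pr(\zeta_a\ge b)\le\varphi(s).
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be the least multiple of $D$ that is at least $(D+1)(eD)^{2/\eta}$. Put
\[
g_a=\frac G{(a+D-1)(a+D)},\qquad H=\sum_{a=1}^N\frac1{a+D},
\]
where $G$ normalizes $g$. Then $H\ge2(1+\ln D)/\eta$. For integers $0\le x\le N$, telescoping gives
\[
\sum_{x<b\le N}g_b=\frac G{x+D}-\frac G{N+D}.
\]
Hence $G\ge D$ and $D\le G(H-1)\le M\le GH$. The total weight is $\sum_a(2a-1)g_a/M=2-1/M$.

Since $h(a,b)\le g_a/M$, the left side of \eqref{eq:gadget} is at most $s$. It remains to show, for $1\le s\le D$, that the missed weight $\ell=\sum h(a,b)\Pr(\zeta_a<b)$ is at least $(1-\eta)/s$. For $x\ge0$, define
\[
Q_a(x)=\sum_{x<b\le N}g_{\max\{a,b\}}+\frac{g_ax}{s^2}\ \ge0.
\]
We have $Q_a(x)\ge Q_a(\lfloor x\rfloor)$, and $Q_a$ is nonincreasing on $\{0,\dots,a\}$. So a lower bound for integers $x\ge a$ holds for all $x\ge0$. For such integers, $g_a\ge G/(a+D)^2$ and AM--GM give
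\begin{align*}
Q_a(x)&\ge\frac G{x+D}+\frac{g_a(x+D)}{s^2}-\frac GN-\frac{g_aD}{s^2}\\
&\ge\frac{2G}{s(a+D)}-\frac GN-\frac{g_aD}{s^2}.
\end{align*}
Use this for $a\le N/D$, and use $Q_a\ge0$ for the other $a$. The omitted indices contribute at most $\ln D$ to $H$. Each of the two negative terms sums to at most $G/s$. Thus
\[
M\ell+\frac Ms\ge\sum_a\E Q_a(\zeta_a)\ge\frac{2G}s(H-\ln D-1).
\]
The right side is at least $(2-\eta)GH/s\ge(2-\eta)M/s$, so $\ell\ge(1-\eta)/s$.
\end{proof}

\begin{lemma}[Realization by a monotone objective]\label{lem:sim}
Let $1/\delta\ge10$ be an integer and $K=2/\delta^2$. There is $J_0=\delta^{-O(1)}$ such that the following holds for $J\ge J_0$. For $j,l\in\{1,\dots,J\}$, let $r_j,r_l'\in[\delta,1]$, and let $\tau_{jl}\ge\delta$ satisfy $\sigma(\tau_{jl})\ge\delta$. Then there are a monotone objective on $n\le J^4\delta^{-O(1)}$ attack types and allocations $x^j,y^l$ with $|x^j|=r_j$ and $|y^l|=r_l'$ such that:
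\begin{enumerate}
\item[(i)] For every $x$ with $|x|\le1$, there are a set $\mcj$ of at most $K$ indices and numbers $s_j>0$ with $\sum_{j\in\mcj}r_js_j\le|x|+\delta$. For all but $\delta J$ values of $l$, the relation $x\succeq y^l$ implies $s_j\ge\tau_{jl}$ for some $j\in\mcj$.
\item[(ii)] For every $y$ with $|y|\le1$, there are a set $\mcl$ of at most $K$ indices and numbers $s_l'>0$ with $\sum_{l\in\mcl}r_l's_l'\le|y|+\delta$. For all but $\delta J$ values of $j$, the relation $y\succ x^j$ implies $s_l'\ge\sigma(\tau_{jl})$ for some $l\in\mcl$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varepsilon=\delta^5/50$ and $\mu=\varepsilon/(2K)$, and apply Lemma~\ref{lem:gadget} with $D=1/\varepsilon$.

\emph{The attack types.} Take $2J$ four-wise independent random variables $\xi_j,\xi_l'$ with values in $\{0,\dots,N\}$ and
\[
\Pr(\xi_j=a)=\mu r_jg_a,\quad\Pr(\xi_l'=b)=\mu r_l'g_b\qquad(a,b\ge1).
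\]
These requirements amount to at most $(2J(N+1))^4$ linear equations on the joint law, and the product law satisfies them. By Carath\'eodory's theorem, they can be met on a space $\Omega$ of at most $(2J(N+1))^4+1$ points of positive probability, as in \cite{koller}. Let the attack types be the points of $\Omega$.

Identify an allocation $x$ of either player with the random variable $\hat x(\omega)=\mu Mx_\omega/\Pr(\omega)$. This preserves the comparison at each attack type, and $|x|=\E\hat x/(\mu M)$. Let $x^j$ and $y^l$ correspond to $\xi_j$ and $\xi_l'$. They have the required sums.

\emph{The objective.} For $S\subseteq\Omega$, define
\[
Z_{jl}(S)=\sum_{a,b}h(a,b)\Pr(S\mid\xi_j=a,\ \xi_l'=b),
\]
and let
\begin{equation}\label{eq:f}
f(S)=1\iff\exists j\ \forall l:\ Z_{jl}(S)\ge\varphi(\tau_{jl}).
\end{equation}
By \eqref{eq:phi}, $\delta\le\varphi(\tau_{jl})\le2-\delta$. Also $Z_{jl}(\Omega)\ge2-\varepsilon$. So $f$ is a monotone objective.

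If $x\succeq y^l$, then for some $j$,
\begin{equation}\label{eq:test}
T_{jl}:=\sum_{a,b}h(a,b)\Pr(\hat x\ge b\mid\xi_j=a,\xi_l'=b)\ge\varphi(\tau_{jl})-\varepsilon.
\end{equation}
If $y\succ x^j$, then $Z_{jl}(\{\xi_j\ge\hat y\})<\varphi(\tau_{jl})$ for some $l$. Taking complements and using \eqref{eq:phi},
\[
\sum_{a,b}h(a,b)\Pr(\hat y\ge a\mid\xi_j=a,\xi_l'=b)\ge\varphi(\sigma(\tau_{jl}))-\varepsilon.
\]
Since $h$ is symmetric, this is \eqref{eq:test} with the players exchanged and $\sigma(\tau_{jl})$ in place of $\tau_{jl}$. It therefore suffices to derive the conclusion of (i) from \eqref{eq:test}.

\emph{A defense cannot be tailored to many attack plans.} Let
\[
T_j=\sum_{a,b}h(a,b)\Pr(\hat x\ge b\mid\xi_j=a).
\]
Fix $a,b$. Write $\chi=\mathbf 1\{\hat x\ge b\}$, $q_j=\Pr(\xi_j=a)$ and $q_l'=\Pr(\xi_l'=b)$. Put $e_j=\mathbf 1\{\xi_j=a\}-q_j$ and $e_l'=\mathbf 1\{\xi_l'=b\}-q_l'$. The conditional probabilities in $T_{jl}$ and $T_j$ differ by
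\[
\big(q_j\E[\chi e_l']+\E[\chi e_je_l']\big)/(q_jq_l').
\]
By four-wise independence, the functions $e_l'$ and $e_je_l'$, over all $j$ and $l$, are mutually orthogonal. Their norms are at most one, so Bessel's inequality gives
\[
\sum_l\Big(\E[\chi e_l']^2+\sum_j\E[\chi e_je_l']^2\Big)\le1.
\]
All $q_j,q_l'$ are at least $q=\mu\delta g_N$. Applying Cauchy--Schwarz and summing with the weights $h(a,b)$,
\[
\frac1J\sum_l\max_j|T_{jl}-T_j|\le\frac2{q^2}\sqrt{\frac2J}\le\varepsilon\delta
\]
once $J\ge J_0:=8/(q^4\varepsilon^2\delta^2)$. By Markov's inequality, all but $\delta J$ values of $l$ satisfy $T_{jl}\le T_j+\varepsilon$ for every $j$. Call these values \emph{good}.

\emph{Different plans must be paid for separately.} Let $\mcj$ be any set of at most $K$ indices. For $j\in\mcj$, let $E_j$ be the event that $j$ is the only index in $\mcj$ with $\xi_j\ne0$. Put
\[
\tilde s_j=\E[\hat x\mathbf 1_{E_j}]/(\mu Mr_j).
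\]
The events $E_j$ are disjoint, so $\sum_{j\in\mcj}r_j\tilde s_j\le|x|\le1$ and $\tilde s_j\le1/\delta$. Given $\xi_j=a\ge1$, the event $E_j$ fails with probability at most $K\mu=\varepsilon/2$. Apply Lemma~\ref{lem:gadget} with $\zeta_a$ distributed as $\hat x\mathbf 1_{E_j}$ given $\xi_j=a$. This yields
\begin{equation}\label{eq:Tj}
T_j\le\varphi(\tilde s_j)+\varepsilon,\qquad j\in\mcj.
\end{equation}

Fewer than $K$ indices satisfy $T_j\ge\delta-2\varepsilon$. Otherwise, \eqref{eq:Tj} applied to $K$ of them would give $\tilde s_j>\delta/2$ for each, and so $\sum r_j\tilde s_j>1$. Let $\mcj$ be the set of these indices, and put $s_j=\tilde s_j+\delta/K$. Then $\sum r_js_j\le|x|+\delta$. The slope of $\varphi$ on $(0,2/\delta]$ is at least $\delta^2/8$, so $\varphi(s_j)\ge\varphi(\tilde s_j)+3\varepsilon$.

Finally, suppose $l$ is good and \eqref{eq:test} holds. Then $T_j\ge\varphi(\tau_{jl})-2\varepsilon$, so $j\in\mcj$. By \eqref{eq:Tj}, $\varphi(s_j)\ge\varphi(\tau_{jl})$, and hence $s_j\ge\tau_{jl}$.
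\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\eta$ with $(1-\sqrt\eta)^{-2}<1+\gamma$, and let $p$ be small. Apply Lemma~\ref{lem:portfolio} with $\kappa=(1-\eta)p$. Put $\delta=1/\lceil\nu^{-3}\rceil$ and $J=\lceil\max\{J_0,\delta^{-5}\}\rceil$.

Draw $r_1,\dots,r_J$ from the law of $R$, and draw $U_{jl}$ uniformly from $[0,1]$, all independently. Set
\[
r_l'=\kappa,\qquad\tau_{jl}=\max\{\sqrt\nu,\ U_{jl}-\nu\}/r_j.
\]
Then $\sqrt\nu\le\tau_{jl}\le1/(5\sqrt\nu)$, so Lemma~\ref{lem:sim} applies.

We fix a typical draw using the Vapnik--Chervonenkis inequality \cite[Thm.~12.5]{dgl}. Suppose a class of sets cuts out at most $\Pi$ subsets of any $J$ points. Then, for $J$ i.i.d.\ samples, all empirical frequencies in the class are within $\delta$ of their probabilities, except with probability at most $8\Pi e^{-J\delta^2/32}$. For open upper orthants in dimension at most $K$ we may take $\Pi=(J+1)^K$, and likewise for open lower orthants.

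For each set $\mcj$ of at most $K$ indices, apply this to upper orthants and the samples $(U_{jl})_{j\in\mcj}$, indexed by $l$. For each such set $\mcl$, apply it to lower orthants and the samples $(\tau_{jl})_{l\in\mcl}$, indexed by $j$. The total failure probability is at most $16(J+1)^{2K}e^{-J\delta^2/32}$, which tends to zero with $p$. By Chebyshev's inequality, $J^{-1}\sum_jr_j\le\kappa+\delta$ also holds with probability tending to one. Fix a draw with all these properties. Take the objective of Lemma~\ref{lem:sim}, and let $\bx^\circ$ and $\by^\circ$ be uniform over the $x^j$ and the $y^l$.

Let $|x|\le1$, and put $c_j=r_js_j$ with $s_j$ from (i). The condition $s_j\ge\tau_{jl}$ means that $c_j\ge\sqrt\nu$ and $U_{jl}\le\nu+c_j$. By the choice of the draw and \eqref{eq:portD},
\begin{equation}\label{eq:devD}
\Pr(x\succeq\by^\circ)\le2\delta+\nu+\sum_{j\in\mcj}c_j\le\nu+|x|+3\delta.
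\end{equation}
The outer bound is trivial when $|x|>1$.

Let $|y|\le3\kappa$. The numbers in (ii) satisfy $s_l'\le4$, so $R\sigma(s_l')>\sqrt\nu$. The orthant $\{\tau_{jl}<\sigma(s_l')\ \forall l\in\mcl\}$ therefore has probability
\[
\E\prod_{l\in\mcl}\min\{1,\nu+R\sigma(s_l')\}.
\]
On this orthant, $s_l'<\sigma(\tau_{jl})$ for every $l\in\mcl$. By (ii), the choice of the draw, and \eqref{eq:portA},
\begin{equation}\label{eq:devA}
\Pr(\bx^\circ\succeq y)\ge\nu+2\kappa-|y|-3\delta.
\end{equation}
This is trivial when $|y|>3\kappa$.

Give the defender one resource with budget $X=\kappa':=\kappa+\delta$. Give the attacker either one resource with budget $\kappa'$, or specialized resources with budgets $Y_i=\E\by_i^\circ+\delta/n$. In both cases $t\bx^\circ$ and $\by^\circ$ are feasible, and every feasible attack has $\E|\by|\le\kappa'$. Then \eqref{eq:devD} and \eqref{eq:devA} give
\[
\nu+2\kappa-\kappa'/t-3\delta\le V(t)\le\nu+t\kappa'+3\delta.
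\]
In particular, $|V(1)-\nu-\kappa|\le4\delta$. By concavity,
\[
V'(1)\le\frac{V(1)-V(1-\nu)}\nu\le\frac{\kappa'}{1-\nu}+\frac{8\delta}\nu.
\]
Since $\delta\le\nu^3$, for small $p$ we obtain
\[
u(1)=V(1)-V'(1)\ge\nu-2\kappa'\nu-5\delta-8\delta/\nu\ge\nu/2.
\]
Moreover, $V(1)\le\kappa+2\nu\le p$. So some $t\ge1$ has $V(t)=p$, and there $u(t)\ge u(1)\ge\nu/2$. Also $v(t)-u(t)=1-2p>0$. Finally,
\[
\ln(2/\nu)=\frac1{(1-\sqrt\eta)^2p}+O(1)\le\frac{1+\gamma}p
\]
for small $p$, and $n\le\delta^{-O(1)}=e^{O(1/p)}$.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the supremum of $\rho$, over all instances and budgets with weaker winning probability $p$, is
\[
e^{-(1+o(1))/p}\qquad\text{as }p\to0.
\]
Adding attack types that $f$ ignores does not change the value. Hence, for every large $n$, some instance with $n$ attack types has $\rho>0$ at $p=B/\ln n$. The threshold $p_n$ is thus optimal up to a constant factor.

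The two constants in \eqref{eq:tails} cannot be merged in general. Optimizing over $s$ in \eqref{eq:sandwich} gives $t/(2\alpha_0)\ge(1-v)^2/(4C)$ and $\alpha_\infty/(2t)\ge(1-u)^2/(4C)$. Since $(1-u)(1-v)=2C+uv$,
\[
\alpha_\infty/\alpha_0\ge\big(1+uv/(2C)\big)^2,
\]
which exceeds one in Theorem~\ref{thm:lower}.

\section{Equilibrium Value for the Majority Objective}
\label{sec:majority}

The threshold $p_n$ tends to zero because it must cover every objective. In this section, we show that for simple majority the exact range instead expands to almost all budget ratios.

\begin{theorem}[Simple majority]\label{thm:majority}
Let $n$ be odd, $W=W'=(1,\dots,1)$, $X=Y$, and $f(S)=\mathbf 1\{|S|>n/2\}$. Denote the value by $V_n(t)$. There are constants $a_n\to1/2$ such that, for every $t_0<1$ and all sufficiently large odd $n$,
\[
V_n(t)=\begin{cases}a_nt,&0<t\le t_0,\\1-a_n/t,&t\ge1/t_0.\end{cases}
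\]
\end{theorem}

\begin{proof}
Write $n=2k-1$, and let $\bar x$ denote the average coordinate of $x$. Choose units so that the constraints are $\E\bar\bx\le t$ and $\E\bar\by\le1$. The tie rule does not affect the value, so $V_n(t)+V_n(1/t)=1$. Fix $t\in(0,1)$. By \eqref{eq:branches}, it suffices to prove that $V_n(t)\to t/2$ and that $u=0$ for large $n$.

The costs in Lemma~\ref{lem:prices} are $c(x)=C\bar x/t$ and $d(y)=C\bar y$, with $C\le1/2$. Put $r=\bar\bx$, so that $\E r=t$.

\emph{Step 1: the limiting value.} Let $\varepsilon=n^{-1/3}$, and let $Z_s$ have independent coordinates uniform on $[0,2s]$. Against an allocation with average at most $(1-\varepsilon)s$, it loses at most $(1-\varepsilon)n/2$ types in expectation. By Chebyshev's inequality, it loses the majority with probability at most $1/(\varepsilon^2n)=\varepsilon$.

Attacking with $Z_s$, for $s$ uniform on $[0,2]$, gives $V_n(t)\le t/(2-2\varepsilon)+\varepsilon$. Concavity and $V_n(1)=1/2$ give $V_n(t)\ge t/2$. So the concave functions $V_n$ converge to $t/2$ on $(0,1)$, and their derivatives converge as well. Hence $C\to t/2$ and $v\to1-t$. We take $n$ large enough that $1/4\le C/t\le1$.

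\emph{Step 2: the defender often spends almost nothing.} Applying \eqref{eq:dual} to $Z_{s/(1-\varepsilon)}$ gives
\[
(1-\varepsilon)\Pr(r\le s)\le v+Cs/(1-\varepsilon).
\]
Thus $\liminf_n\Pr(r>s)\ge t(1-s/2)$. Since $\int_0^\infty\Pr(r>s)\,ds=t$, Fatou's lemma gives, for $b\in(0,1)$,
\[
\limsup_n\,b\Pr(r>b)\le t-\int_b^2t(1-s/2)\,ds\le tb.
\]
Therefore
\begin{equation}\label{eq:mass}
\liminf_n\Pr(r\le b)\ge1-t.
\end{equation}

\emph{Step 3: small positive expenditures are rare.} Let $s\le1/64$. For tight $y$, put $q_s(y)=\Pr(\bx\succeq y,\ r\le s)$. Adding $3s$ to every coordinate of $y$ defeats every $x$ with $\bar x\le s$. So \eqref{eq:reinforce} gives $q_s(y)\le3s/2$.

Call $y$ \emph{robust} if at least $k$ of its coordinates exceed $\sqrt s$. The constant defense $\sqrt s$ stops every other attack. By \eqref{eq:dual}, $\by$ fails to be robust with probability at most $u+\sqrt s$.

Suppose $y$ is robust, $\bar x\le s$, and $x\succeq y$. At most $j=\lfloor n\sqrt s\rfloor$ coordinates of $x$ exceed $\sqrt s$. So $y$ already wins at least $k-j$ types, and $j\ge1$. The defender wins at least $k$ types, and at least $n/4$ of those have $x_i<4s$.

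Add $4s$ to each coordinate of $y$ independently with probability $8\sqrt s$. The number of those types that the attacker captures is binomial, with mean $\mu\ge2j$. By Chebyshev's inequality, it is below $j$ with probability at most $\mu/(\mu/2+1)^2\le1/2$. The reinforcement thus defeats $x$ with probability at least $1/2$, at an expected cost of at most $16s^{3/2}$. By \eqref{eq:reinforce}, $q_s(y)\le32s^{3/2}$ for tight robust $y$.

Averaging over $\by$ and using equality in \eqref{eq:dual},
\begin{equation}\label{eq:flow}
\E\big[(u+r/4)\mathbf 1\{r\le s\}\big]\le\E q_s(\by)\le34s^{3/2}+2su.
\end{equation}
Dividing by $u+s/8$ gives $\Pr(s/2<r\le s)\le273\sqrt s$. Summing over $s=b,b/2,b/4,\dots$, we find
\[
\Pr(0<r\le b)\le1000\sqrt b,\qquad b\le1/64.
\]

Choose $b$ with $1000\sqrt b<1-t$. By \eqref{eq:mass}, $\Pr(r=0)>0$ for all large $n$. Letting $s\to0$ in \eqref{eq:flow} gives $u\Pr(r=0)=0$, and so $u=0$.
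\end{proof}

\section{Conclusions}

We asked whether the Lotto formula for networked weakest-link defense survives under an arbitrary monotone objective. Each branch is exact, with its own constant, when the weaker player wins with probability $p\le1/(2\ln n+4)$. For any number of attack types, the weaker player's rent is below $e^{4-1/p}$. The full formula nevertheless fails, and our counterexamples show that the order of the threshold and the leading exponent are both optimal.

Several questions remain. We do not compute $\alpha_0$ or $\alpha_\infty$ for a general objective. The objectives \eqref{eq:f} are large and come from a random construction, so it would be useful to know whether a small or naturally occurring system can violate the formula. For simple majority, we leave open whether $a_n$ equals $1/2$ exactly, which is equivalent to the full Lotto formula for that game.

\end{document}
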